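# MARGINAL BOUNDS FROM REWEIGHTED SUM-PRODUCT FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighted sum-product algorithms compute approximate marginals in graphical models. For homogeneous binary models they reduce to a scalar recursion, whose convergence was analyzed by Roosta and Wainwright. This paper asks on which side of the true marginals the limit lies. For attractive models in a positive field, we show that it is a lower bound at every node whenever the weights lie in the forest polytope. It is a lower bound on all $d$-regular graphs if and only if the weight satisfies $\rho\le 2/(d+1)$, and an upper bound if and only if $\rho\ge1$. For inhomogeneous models, a modified recursion gives nodewise lower bounds, and the forest constraints are exactly the condition for their validity. On infinite graphs we obtain a sharp isoperimetric comparison theorem. It shows that the chain is the least magnetized ferromagnet with a given minimum cut, and that the critical curves of the recursion bound true critical points.

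**Index terms:** Markov random field; Ising model; reweighted sum-product; correlation inequality; forest polytope; isoperimetry.

## 1. INTRODUCTION

Message-passing algorithms are widely used to approximate marginal probabilities on graphs with cycles. A convergence guarantee ensures that such an algorithm returns an answer, but says little about its error. Roosta and Wainwright [1] studied convergence for the *reweighted sum-product* family [2, 3]. For a homogeneous binary model on a $d$-regular graph with edge weight $\rho$, they reduced the updates to a scalar recursion. They proved that it converges when $\rho d\le2$, and traced the curves along which further fixed points appear when $\rho d>2$. This recursion sees nothing of the graph except its degree. What do its fixed point and its critical curves say about the true model?

One-sided guarantees are well understood for partition functions. Tree-reweighting gives an upper bound [2], the Bethe approximation gives a lower bound for attractive models [4], and one can interpolate between them [5]. Marginals are derivatives of the log partition function, so they do not inherit these inequalities.

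For marginals of attractive models in a positive field, sharp results are available in one direction. The regular tree maximizes the magnetization among graphs of given maximum degree, as shown by Carlson, Davies, Kolla and Perkins [6] following Thompson and Krinsky; see [7, Lemma 2.1] for a nodewise inequality. Thus ordinary sum-product overestimates. Lower bounds can be obtained by deleting edges, or by propagating worst-case boundary conditions [8].

Our main contribution is a lower bound on every marginal in terms of the reweighted fixed point itself. To our knowledge it is new, as is the resulting comparison theorem for infinite graphs. The closest analogue of the latter is the theorem of Lomonosov and Polesskii [9], proved by random edge contraction, that a cycle is the least reliable network of given size and minimum cut.

Section 2 fixes notation. Section 3 states and proves the results. Section 4 compares them with earlier bounds on examples, and Section 5 concludes.

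## 2. BACKGROUND

### 2.1. Graphical models

Let $G=(V,E)$ be a simple graph, finite with $n$ nodes unless stated otherwise. We consider distributions on $\{-1,1\}^V$ of the form

$$p(x)\;\propto\;\exp\Big\{\sum_{s\in V}\theta_sx_s+\sum_{(s,t)\in E}\theta_{st}x_sx_t\Big\}. \tag{1}$$

Throughout, the model is *attractive*: $\theta_{st}\ge0$ on every edge. The marginal at $s$ is determined by the magnetization $m_s=\mathbb E[X_s]$. The model is *homogeneous* if $G$ is $d$-regular, $\theta_s\equiv\theta$ and $\theta_{st}\equiv\eta$.

For $U\subseteq V$, let $E(U)$ and $\partial U$ be the sets of edges with two ends and with exactly one end in $U$, respectively.

On an infinite, locally finite graph, we fix the spins outside a finite set $\Lambda$ to $+1$ and let $\Lambda\uparrow V$. By the FKG inequality [10], the magnetization at $s$ decreases to a limit $m_s^+$. For a homogeneous model on a connected graph, the critical coupling $\eta_c$ is the infimum of those $\eta$ for which $m_s^+>0$ at $\theta=0$.

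### 2.2. Reweighted sum-product message-passing

Give each edge a weight $\rho_e>0$, and write $\rho(A)=\sum_{e\in A}\rho_e$. The *forest constraints* are

$$\delta(U):=|U|-1-\rho(E(U))\;\ge\;0\qquad\text{for all finite nonempty }U\subseteq V. \tag{2}$$

On a finite graph, they say that $\rho$ is a convex combination of indicators of forests [11]. In particular, they hold for the spanning tree weights of [2].

Let $z_{ts}$ be half the log ratio of the message from $t$ to $s$, and set $f_\beta(y)=\operatorname{artanh}(\tanh\beta\,\tanh y)$. The updates of [2] are

$$z_{ts}\leftarrow f_{\theta_{st}/\rho_{st}}(\ell_t-z_{st}),\qquad \ell_t=\theta_t+\sum_{u\in N(t)}\rho_{ut}z_{ut}, \tag{3}$$

and $\tanh\ell_t$ is the estimate of $m_t$.

Suppose that, at a fixed point, both ends of an edge have $\ell_s=\ell_t=\lambda$, and put $\beta=\theta_{st}/\rho_{st}$. Since $|f_\beta'|\le\tanh\beta<1$, both messages equal the unique solution of $z=f_\beta(\lambda-z)$. This equation is equivalent to $\sinh(\lambda-2z)=e^{-2\beta}\sinh\lambda$, so its solution is

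$$\zeta(\beta,\lambda)=\tfrac12\big[\lambda-\operatorname{arsinh}(e^{-2\beta}\sinh\lambda)\big]. \tag{4}$$

For $\lambda\ge0$ we have $0\le\zeta\le\beta$, and $\zeta\to\lambda/2$ as $\beta\to\infty$. Moreover, $\zeta$ is nondecreasing and concave in $\lambda\ge0$, because

$$\partial_\lambda\zeta=\tfrac12-\tfrac12\Big(1+\frac{e^{4\beta}-1}{\cosh^2\lambda}\Big)^{-1/2}.$$

For a homogeneous model with constant weight $\rho$, put $D=\rho d$ and $\beta=\eta/\rho$. The scalar recursion of [1] is then $z\leftarrow f_\beta(\theta+(D-1)z)$. Through $\ell=\theta+Dz$, its fixed points correspond to the solutions of

$$\ell=\theta+D\,\zeta(\beta,\ell). \tag{5}$$

For $\theta\ge0$, let $\ell^*(D,\beta,\theta)$ be the largest solution. If $\theta>0$, concavity shows that it is the only positive one. If $\theta=0$, it is positive exactly when $D(1-e^{-2\beta})>2$, that is, when $\rho d>2$ and

$$\eta>\eta_{\rm crit}(\rho):=\frac\rho2\log\frac{\rho d}{\rho d-2}. \tag{6}$$

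This is the zero-field curve in Figure 2(a) of [1].

## 3. COMPARISON WITH THE TRUE MARGINALS

### 3.1. Statement of main results

For a general attractive model and $\ell\in[0,\infty)^V$, define

$$T_s(\ell)=\theta_s+\sum_{t\in N(s)}\rho_{st}\,\zeta\Big(\frac{\theta_{st}}{\rho_{st}},\,\min\{\ell_s,\ell_t\}\Big). \tag{7}$$

For constant $\ell$, the equation $\ell=T(\ell)$ is the fixed point equation of (3). In general, each edge is evaluated at the smaller of its two node values.

**Theorem 1.** *Suppose that $\rho$ satisfies the forest constraints. Then, for every attractive model on $G$ with arbitrary real node potentials, and every $\ell\in[0,\infty)^V$,*

$$\ell\le T(\ell)\quad\Longrightarrow\quad m_s\ge\tanh\ell_s\ \text{ for all }s\in V. \tag{8}$$

*Conversely, if (8) holds for all such models and vectors, then $\rho$ satisfies the forest constraints.*

For homogeneous models, this gives a statement about the unmodified algorithm.

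**Theorem 2.** *Consider a homogeneous model on a finite $d$-regular graph, with $d\ge1$, $\theta>0$ and $\eta\ge0$. Let $\hat m=\tanh\ell^*(\rho d,\eta/\rho,\theta)$ be the reweighted estimate.*

*(a) If the constant weight $\rho$ satisfies the forest constraints, then $\hat m\le m_s$ at every node.*

*(b) This inequality holds for all $d$-regular graphs and all $(\theta,\eta)$ if and only if $\rho\le2/(d+1)$. On a given connected edge-transitive graph, it holds for all $(\theta,\eta)$ if and only if $\rho\le(n-1)/|E|$.*

*(c) On any given graph, the reverse inequality holds for all $(\theta,\eta)$ if and only if $\rho\ge1$.*

In part (a), the constraint for $U=V$ forces $\rho d<2$, so the scalar recursion converges to this estimate [1]. Part (c) recovers the upper bound of [6, 7] at $\rho=1$.

On infinite graphs we can also reach the regime $\rho d\ge2$, and regularity is no longer needed.

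**Theorem 3.** *Consider an attractive model on an infinite, locally finite graph, with $\theta_s\equiv\theta\ge0$. Suppose that, for some real numbers $\beta,D>0$,*

$$\sum_{e\in\partial U}\theta_e\;\ge\;\beta\big[(D-2)|U|+2\big]\qquad\text{for all finite nonempty }U. \tag{9}$$

*Then $m_s^+\ge\tanh\ell^*(D,\beta,\theta)$ at every node.*

For integer $D\ge2$, the $D$-regular tree with coupling $\beta$ satisfies (9), and its magnetization is $\tanh\ell^*$. The tree therefore minimizes the magnetization among all models satisfying its isoperimetric inequality, at every coupling and field.

**Corollary 4.** *(a) In the setting of Theorem 3, suppose that the edges leaving any finite nonempty set have total coupling at least $c>0$. Then*

$$m_s^+\;\ge\;\frac{\sinh\theta}{\sqrt{\sinh^2\theta+e^{-2c}}}, \tag{10}$$

*with equality for the chain with coupling $c/2$.*

*(b) Let $G$ be infinite, connected and $d$-regular. If a constant weight $\rho>2/d$ satisfies the forest constraints, then $\eta_c\le\eta_{\rm crit}(\rho)$.*

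*(c) Suppose that the graph in (b) is edge-transitive, and let $\iota=\inf_U|\partial U|/|U|$, over finite nonempty $U$. Then $\rho=2/(d-\iota)$ satisfies the forest constraints. If $\iota>0$, it follows that*

$$\eta_c\;\le\;\frac{\log d-\log\iota}{d-\iota}. \tag{11}$$

The Benjamini–Schramm bound $p_c\le1/(1+\iota)$ for bond percolation (see [12, Theorem 3.3]), combined with the standard comparison $\tanh\eta_c\le p_c$, gives $\eta_c\le\frac12\log(1+2/\iota)$. This is the average of $1/x$ over $[\iota,\iota+2]$, whereas (11) is its average over $[\iota,d]$. If the graph has a cycle, the forest constraints force $\rho<1$, so $d>\iota+2$ and (11) is strictly better.

Hartarsky, Severo and Teixeira [13] have recently derived percolation from much weaker isoperimetric hypotheses, up to constant factors in the edge weights. The bound (11) diverges as $\iota\to0$ and does not compete in that regime. Theorem 3 instead gives exact constants, and controls the magnetization at every field.

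### 3.2. Proof of Theorem 1

We will write the model as a mixture of distributions in which blocks of spins are tied together and distinct blocks are independent. The slack in (2) then appears as an extra field on each block.

A *marked forest* is a pair $(F,r)$, where $F\subseteq E$ is acyclic and $r\in(0,\infty)^F$. For any $e=(s,t)\in E$, let $r^F_e$ be the smallest mark on the path in $F$ from $s$ to $t$, or $0$ if there is no such path. The *blocks* of $F$ are the vertex sets of its components, including isolated nodes.

The first lemma is a special case of the forest formula of Brydges and Kennedy [14] and Abdesselam and Rivasseau [15]. We include a short proof.

**Lemma 5.** *Let $g_e:[0,\infty)\to[0,\infty)$ be integrable for each $e\in E$, and let $\Psi_e(r)=\int_0^rg_e$. Then*

$$\exp\Big\{\sum_{e\in E}\Psi_e(\infty)\Big\}=\sum_F\int_{(0,\infty)^F}\prod_{e\in F}g_e(r_e)\,\exp\Big\{\sum_{e\in E}\Psi_e(r_e^F)\Big\}\,dr. \tag{12}$$

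*Proof.* Take independent variables $\xi_e\ge0$ with $\mathbb P(\xi_e\le r)=e^{\Psi_e(r)-\Psi_e(\infty)}$. Each has an atom at zero and density $g_e(r)e^{\Psi_e(r)-\Psi_e(\infty)}$ on $(0,\infty)$, so the positive values are almost surely distinct.

Scan the edges with $\xi_e>0$ in decreasing order, keeping those that do not close a cycle. The result is $F$ exactly when $\xi_e>0$ on $F$ and $\xi_e\le r_e^F$ off $F$, where $r=\xi|_F$. Since $r_e^F=r_e$ on $F$, the probability of this event is the $F$ term of (12) divided by the left side. These probabilities sum to one. □

The next lemma is the main step. It resembles the Edwards–Sokal coupling [16], except that each merger of two blocks also removes some field. Building a mixture from random tilts and a compensating drift is in the spirit of localization schemes [17].

**Lemma 6.** *Take any attractive model and any numbers $\rho_e,\lambda_e>0$. Set*

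$$z_e=\zeta(\theta_e/\rho_e,\lambda_e),\qquad L_s=\theta_s+\sum_{e\ni s}\rho_ez_e.$$

*There is a random marked forest, with $r_e<z_e$ on $F$, from which $X\sim p$ can be generated as follows. Given $(F,r)$, each block $U$ independently receives a common spin with mean $\tanh H_U$, where*

$$H_U=\sum_{s\in U}L_s-\sum_{e\in F\cap E(U)}(\lambda_e-2r_e)-2\sum_{e\in E(U)}\rho_e\min\{r_e^F,z_e\}. \tag{13}$$

*Proof.* By (4), $z_e<\lambda_e/2$. For $0\le r\le z_e$, define

$$b_e(r)=\frac12\log\frac{\sinh\lambda_e}{\sinh(\lambda_e-2r)}.$$

Then $b_e(0)=0$, $b_e(z_e)=\theta_e/\rho_e$ and $b_e'(r)=\coth(\lambda_e-2r)$.

Checking the four spin configurations shows that, for $\gamma>0$,

$$(1+x_sx_t)\coth\gamma-(x_s+x_t)=\frac{2}{\sinh\gamma}\,\mathbb 1[x_s=x_t]\,e^{-\gamma x_s}. \tag{14}$$

Fix $x$. For $e=(s,t)$ and $r<z_e$, let $g_e(r)$ be $\rho_e$ times the quantity (14) at $\gamma=\lambda_e-2r$. Set $g_e(r)=0$ for $r\ge z_e$. The right side of (14) shows that $g_e\ge0$. Integrating the left side gives

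$$\Psi_e(r)=\rho_e\big[b_e(u)(1+x_sx_t)-u(x_s+x_t)\big],\qquad u=\min\{r,z_e\}.$$

In particular,

$$p(x)\propto\exp\Big\{\sum_sL_sx_s+\sum_e\Psi_e(\infty)\Big\}.$$

Expand this expression by Lemma 5. By (14), the term of $(F,r)$ vanishes unless $x$ takes a constant value $x_U$ on each block $U$. Suppose that it does, and write $u_e=\min\{r_e^F,z_e\}$. An edge between different blocks has $u_e=0$ and $\Psi_e(r_e^F)=0$. An edge inside $U$ has

$$\Psi_e(r_e^F)=2\rho_eb_e(u_e)-2\rho_eu_ex_U.$$

The term therefore equals $w(F,r)\prod_Ue^{H_Ux_U}$, where

$$w(F,r)=\prod_{e\in F}\frac{2\rho_e\,\mathbb 1[r_e<z_e]}{\sinh(\lambda_e-2r_e)}\;\prod_{e\in E}e^{2\rho_eb_e(u_e)}$$

is nonnegative and independent of $x$. Drawing $(F,r)$ with density proportional to $w(F,r)\prod_U2\cosh H_U$ proves the claim. □

We now relate (13) to the forest constraints. Fix a block $U$. For $a>0$, let $\mathcal W_a$ be the partition of $U$ into the components formed by the edges of $F$ with marks above $a$. The number of these edges is $\sum_{W\in\mathcal W_a}(|W|-1)$. Also, $r_e^F>a$ exactly when both ends of $e$ lie in the same part. Integrating over $a$ gives

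$$\sum_{e\in F\cap E(U)}r_e-\sum_{e\in E(U)}\rho_er_e^F=\int_0^\infty\sum_{W\in\mathcal W_a}\delta(W)\,da.$$

Consequently,

$$H_U\;\ge\;\sum_{s\in U}L_s-\sum_{e\in F\cap E(U)}\lambda_e+2\int_0^\infty\sum_{W\in\mathcal W_a}\delta(W)\,da. \tag{15}$$

If all the $z_e$ have a common value $z$, then (15) is an equality, and the integrand vanishes for $a\ge z$.

*Sufficiency.* Assume (2) and $\ell\le T(\ell)$. Adding $\varepsilon>0$ to every $\ell_s$ and every $\theta_s$ preserves the latter inequality. By continuity, we may therefore assume $\ell>0$.

Apply Lemma 6 with $\lambda_{st}=\min\{\ell_s,\ell_t\}$, so that $L_s=T_s(\ell)\ge\ell_s$. Fix a node $o$, let $U$ be its block, and root the tree on $U$ at $o$. Match each tree edge $e$ with its endpoint $t$ farther from $o$. This is a bijection onto $U\setminus\{o\}$, and $\lambda_e\le\ell_t\le L_t$.

The first two terms of (15) thus total at least $L_o\ge\ell_o$. The integral is nonnegative by (2). Hence $H_U\ge\ell_o$ for every marked forest, and

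$$m_o=\mathbb E[\tanh H_U]\ge\tanh\ell_o.$$

*Necessity.* Suppose that $\delta(U)<0$. Some connected component of the subgraph induced by $U$ then also violates (2), so we may take $U$ connected. Set $\theta_e=\rho_e\beta$ on $E(U)$ and $\theta_e=0$ elsewhere. Choose the node potentials so that $\ell\equiv1$ satisfies $\ell=T(\ell)$.

As $\beta\to\infty$, we have $\zeta(\beta,1)\to1/2$. The node potentials remain bounded, and their sum over $U$ tends to $|U|-\rho(E(U))$. The spins in $U$ agree with probability tending to one. Thus $m_s\to\tanh(1+\delta(U))<\tanh1$ for $s\in U$, and (8) fails. □

*Computing the bound.* Suppose that (2) holds and all $\theta_s>0$. Iterate $\ell^{k+1}=T(\ell^k)$ from $\ell^0=0$. Since $T$ is continuous, monotone and bounded, the iterates increase to a fixed point $\ell^\infty$. Every iterate satisfies the hypothesis of (8), and so gives valid lower bounds.

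The convergence is geometric. With $\kappa=\min_s\theta_s/(\theta_s+\sum_t\theta_{st})$, we have $T(0)\ge\kappa\ell^\infty$. Concavity gives $T(a\ell^\infty)\ge(a+(1-a)\kappa)\ell^\infty$ for $a\in[0,1]$. By induction, $\ell^\infty-\ell^k\le(1-\kappa)^k\ell^\infty$.

### 3.3. Proofs for the homogeneous case

Part (a) of Theorem 2 is Theorem 1 applied to the constant vector $\ell^*$.

For part (b), every nonempty set in a simple $d$-regular graph satisfies

$$|E(U)|\le\tfrac12|U|\min\{|U|-1,\,d\}\le\tfrac12(d+1)(|U|-1).$$

Thus any $\rho\le2/(d+1)$ satisfies (2). On a connected edge-transitive graph, a uniform spanning tree contains each edge with probability $(n-1)/|E|$. This weight, and every smaller one, also satisfies (2).

Conversely, let $G$ be connected and $\rho|E|>n-1$, which means that $n(1-D/2)<1$. Choose $\lambda>n\theta$ with $\lambda(1-D/2)<\theta$. For large $\eta$ we have $\lambda<\theta+D\zeta(\eta/\rho,\lambda)$, and hence $\ell^*>\lambda$. But $m_s\to\tanh(n\theta)$ as $\eta\to\infty$, so the lower bound fails. For $G=K_{d+1}$, this happens whenever $\rho>2/(d+1)$.

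For part (c), apply Lemma 6 with $\lambda_e\equiv\ell^*$. Then $L_s\equiv\ell^*$, and (15) becomes

$$H_U=\ell^*+2\int_0^\infty\sum_{W\in\mathcal W_a}\delta(W)\,da.$$

Each $W$ is connected, so $\delta(W)\le0$ when $\rho\ge1$. This gives $m_s\le\hat m$.

For the converse, put $\mu=\tanh\theta$ and let $\eta\to0$. The equation defining $\zeta$ gives

$$\zeta(\beta,\lambda)=\beta\tanh\lambda-\beta^2\tanh\lambda\,(1-\tanh^2\lambda)+O(\beta^3).$$

Substituting in (5),

$$\ell^*=\theta+d\mu\eta+d(d-1/\rho)\,\mu(1-\mu^2)\eta^2+O(\eta^3).$$

Let $S=\sum_{t\in N(s)}X_t$, and let $\mathbb E'$ denote expectation in the model with $s$ deleted. Then

$$\operatorname{artanh}m_s=\theta+\frac12\log\frac{\mathbb E'e^{\eta S}}{\mathbb E'e^{-\eta S}}=\theta+\eta\,\mathbb E'S+O(\eta^3).$$

For each neighbor $t$ of $s$, we have $\mathbb E'X_t=\mu+(d-1)\mu(1-\mu^2)\eta+O(\eta^2)$. Therefore

$$\operatorname{artanh}m_s-\ell^*=d(1/\rho-1)\,\mu(1-\mu^2)\eta^2+O(\eta^3),$$

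which is positive for $\rho<1$ and small $\eta>0$. □

### 3.4. Proofs for infinite graphs

*Proof of Theorem 3.* Write $\ell=\ell^*(D,\beta,\theta)$. If $\ell=0$, the claim is Griffiths' first inequality [10]. Otherwise, delete the edges with zero coupling, and set $\rho_e=\theta_e/\beta$ and $z=\zeta(\beta,\ell)$.

Fix a finite set $\Lambda$. Plus spins outside it give node $s\in\Lambda$ the potential $\theta+\beta\sum_{t\notin\Lambda}\rho_{st}$. Apply Lemma 6 on $\Lambda$ with $\lambda_e\equiv\ell$. Since $z\le\beta$ and $\ell=\theta+Dz$,

$$L_s\ge\theta+z\,\rho(\partial\{s\})=\ell+z\big[\rho(\partial\{s\})-D\big],$$

where boundaries are taken in the infinite graph. Substitute this into (15), and use $\sum_{s\in W}\rho(\partial\{s\})=2\rho(E(W))+\rho(\partial W)$. We obtain

$$\begin{aligned}H_U&\ge\ell+\int_0^z\sum_{W\in\mathcal W_a}\Big\{\sum_{s\in W}\big[\rho(\partial\{s\})-D\big]+2\delta(W)\Big\}\,da\\&=\ell+\int_0^z\sum_{W\in\mathcal W_a}\big\{\rho(\partial W)-(D-2)|W|-2\big\}\,da.\end{aligned}$$

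The integrand is nonnegative by (9). Every magnetization in $\Lambda$ is therefore at least $\tanh\ell$, and letting $\Lambda\uparrow V$ completes the proof. □

*Proof of Corollary 4.* For (a), take $D=2$ and $\beta=c/2$. Equation (5) becomes $\sinh\ell=e^c\sinh\theta$, which gives (10). The right side of (10) is the classical magnetization of the chain.

For (b), regularity and (2) give

$$\rho|\partial U|=\rho d|U|-2\rho|E(U)|\ge(\rho d-2)|U|+2.$$

This is (9) with $D=\rho d$ and $\beta=\eta/\rho$. The claim follows from (6).

For (c), take $\rho=2/(d-\iota)$. The definition of $\iota$ gives $\rho|E(W)|\le|W|$, so $\delta(W)\ge-1$ for every finite nonempty $W$. Suppose that (2) fails, and let $U$ be an inclusion-minimal violating set. It contains an edge.

Any finite nonempty $W$ has a boundary edge. By edge-transitivity, some automorphic image $U'$ of $U$ contains both ends of that edge. Then $W\cap U'$ is a nonempty proper subset of $U'$, so $\delta(W\cap U')\ge0$. Since $|E(\cdot)|$ is supermodular,

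$$\delta(W\cup U')\le\delta(W)+\delta(U')-\delta(W\cap U')\le\delta(W)+\delta(U).$$

Repeating this step drives $\delta$ below $-1$, a contradiction. Substituting $\rho=2/(d-\iota)$ in (6) gives (11). □

## 4. ILLUSTRATIVE EXAMPLES

**Finite lattices.** On the $12\times12$ torus, Theorem 2 allows $\rho=143/288$. Take $\eta=1$ and $\theta=0.05$. The constant vector $\ell\equiv1.5$ satisfies $\ell\le T(\ell)$, since

$$\frac{1.5}{144}+\frac{143}{144}\operatorname{arsinh}\big(e^{-576/143}\sinh1.5\big)\approx0.048<\theta.$$

Hence $m_s>0.9$ at every node. Ordinary sum-product has a fixed point with negative magnetization here. Bounds that hold for all boundary conditions on the computation tree, such as the subtree bound of [8], therefore cannot certify even the sign of $m_s$.

On a rectangular grid with free boundary, the rows and the columns form two forests, so $\rho=1/2$ satisfies (2). Iterating (7) thus gives certified bounds for the random positive potentials used in the experiments of [1].

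**Infinite lattices.** On the square and triangular lattices, Corollary 4(c) gives $\rho d=2$, so (10) holds with $c=d\eta$. On the square lattice, this bound also follows from Griffiths' inequalities by keeping one row and all the columns.

On the triangular lattice, no subtree suffices. There are $6k$ nodes at distance $k$, and $f_\eta(y)\le y\tanh\eta$ for $y\ge0$. Any subtree with free boundary therefore has root magnetization at most

$$\theta\Big(1+\sum_{k\ge1}6k\tanh^k\eta\Big)=\theta\Big(1+\tfrac32(e^{4\eta}-1)\Big).$$

The bound (10) has slope $e^{6\eta}$ at $\theta=0$, which is strictly larger for every $\eta>0$.

**A hyperbolic lattice.** The 7-regular triangulation of the hyperbolic plane has $\iota=\sqrt5$ [18]. Inequality (11) gives $\eta_c<0.240$, compared with about $0.319$ from the Benjamini–Schramm bound. Fisher's bound [19] gives $\eta_c\ge\eta_{\rm crit}(1)>0.168$. Two points of the curve (6) thus enclose the true critical coupling.

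**Why (7) modifies the updates.** Take a single edge $(s,t)$ with coupling $\eta$, weight $\rho\le1$, and node potentials $\theta_s=\theta$ and $\theta_t=0$. Put $q=\tanh(\eta/\rho)$. Linearizing (3) at $\theta=0$ shows that the estimate of $m_t$ has slope $\rho q/(1-(1-\rho)^2q^2)$. The true slope is $\tanh\eta$, and the difference is

$$\frac{2(1-\rho)(1-2\rho)}{3\rho^2}\,\eta^3+O(\eta^5).$$

For $\rho<1/2$, the unmodified inhomogeneous fixed point can therefore overestimate a marginal, although (2) holds.

## 5. CONCLUSION

For homogeneous attractive models in a positive field, the forest constraints that make reweighting an upper bound on the partition function also make its fixed point a lower bound on every magnetization. The proof expresses the error through the slack in those constraints along a random forest. The same representation gives certified bounds for inhomogeneous models, and identifies chains and regular trees as minimizers of the magnetization under isoperimetric constraints.

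We have not determined whether the unmodified fixed point of (3) is a lower bound for all attractive models with nonnegative node potentials when (2) holds and every $\rho_{st}\ge1/2$. The last example shows that $1/2$ cannot be lowered in such a statement.
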